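\documentclass{article}

\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\pistar}{{\pi^\star}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
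\allowdisplaybreaks

\title{Exploration in Adversarial MDPs with a Linear Critic:\\ Realizability for the Policy Class Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization with a linear critic is usually analyzed under two assumptions: the policies being optimized have linear action values, and the learner is given good coverage or a simulator. Known ways of dropping the second assumption add to the first, for example by requiring linear transitions, Bellman completeness, or linear action values for \emph{all} policies. We show that, statistically, no addition is needed. For any class of policies formed by choosing one decision rule per step, linear action values for that class alone give $\otil(\sqrt{T})$ regret with adversarial losses, bandit feedback, unknown transitions and no simulator. With a fixed loss, it is enough that the optimal policy and its \emph{one-step deviations} have linear action values. The regret is then $\otil(\sqrt{d^3H^4T})$ for dimension $d$ and horizon $H$, even with adversarial initial states, and an analogous bound holds in average-loss MDPs without mixing or resets. By contrast, linearity for the optimal policy alone is known to require exponentially many samples. All three results come from one tool, a \emph{residual test}. We also show that the product structure of the class cannot be dropped, and that under the one-step condition no algorithm is computationally efficient unless $\mathrm{NP}=\mathrm{RP}$.
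\end{abstract}

\section{Introduction}\label{sec:intro}

An actor-critic method searches over a class of policies and fits the action values of the current policy by regression. When the critic is linear, the natural requirement is that the policies in the class have nearly linear action values. Analyses of Politex and of natural policy gradient make an assumption of this kind, but they also assume that the data cover the relevant feature directions \citep{abbasi2019politex,agarwal2021theory}. \citet{luo2021policy} removed the coverage assumption, even for adversarial losses. For general linear action values, their $\otil(T^{2/3})$ regret bound needs a simulator instead.

Results that use neither coverage nor a simulator ask more of the features. They assume linear transitions \citep{jin2020provably}, closure under the Bellman operator \citep{zanette2020learning}, linear optimal state values in addition to linear optimal action values \citep{du2021bilinear}, or linear action values for every policy \citep{weisz2023online}. The last condition includes policies that assign an arbitrary action to each of exponentially many states. The analysis of \citet{weisz2023online} uses this freedom to show that the MDP becomes a linear MDP once certain states are skipped. At the other extreme, linear action values for the optimal policy alone do not allow learning from polynomially many samples \citep{weisz2021exponential,wang2021exponential}. The requirement of policy optimization lies between these extremes, and to our knowledge it was not known whether it permits efficient exploration.

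We show that it does. The main tool is a \emph{residual test}, which turns a failure of the linear Bellman equation into a linear constraint on the unknown value parameters (Section~\ref{sec:test}). It gives the following results.

\begin{itemize}[leftmargin=1em]
\item For a fixed loss, we need linear action values only for the optimal policy and for the policies that deviate from it for a single step by a greedy linear rule. We obtain $\otil(\sqrt{d^3H^4T})$ regret, with adversarial initial states and no dependence on the numbers of states and actions. This is the bound that \citet{jin2020provably} proved for linear MDPs. It gives an $\epsilon$-optimal policy after $\otil(d^3H^5/\epsilon^2)$ steps, whereas \citet{weisz2023online} use $\otil(d^7H^{11}/\epsilon^2)$ steps and realizability for all policies. (Section~\ref{sec:fixed})

\item For adversarial losses with bandit feedback, we obtain $\otil(\sqrt{T})$ regret against any product class whose own action values are linear. The class may be unrelated to the features. For log-linear policies the bound is $\otil(d^2H^{5/2}\sqrt{T})$ and holds against all policies. Compared with the linear-$Q$ theorem of \citet{luo2021policy}, this removes the simulator, weakens the assumption, and has the optimal dependence on $T$. (Section~\ref{sec:adv})

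\item The test never replays a policy, so it also applies along a single trajectory. In average-loss MDPs, the one-step condition gives $\otil(\sqrt{T})$ regret without mixing or coverage. (Section~\ref{sec:avg})

\item Two lower bounds delimit these results. Without the product structure, a class with exactly linear action values can require exponentially many episodes. Under the one-step condition, polynomial running time is impossible unless $\mathrm{NP}=\mathrm{RP}$, even with three actions and known transitions. (Section~\ref{sec:lower})
\end{itemize}

The upper bounds are statistical. Our algorithms search over the policy class and take exponential time in general.

\paragraph{Related work.}
For adversarial losses with bandit feedback and unknown transitions, the minimax regret in tabular MDPs was recently determined \citep{li2026minimax,zhang2026b2omd}. In linear MDPs, \citet{liu2024towards} obtained $\otil(\sqrt{d^7H^7T})$ regret with an inefficient algorithm, and efficient $\otil(\sqrt{T})$ regret is now known \citep{liu2026efficient}; see also \citet{kulkarni2026delays}. These results rely on tabular or linear transitions. The exploration method of \citet{agarwal2020pc} requires the critic to fit action values that include its bonuses.

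Under realizability for all policies, \citet{mhammedi2024sample} gives an oracle-efficient algorithm, and \citet{ke2026frozen} give an efficient one for deterministic transitions. \citet{fan2026efficient} gives an efficient algorithm under linear Bellman completeness. \citet{karimi2025hardness} study realizability for a restricted class, which they call partial $q^\pi$-realizability, and prove computational hardness.

The closest work is \citet{weisz2023online}. We take from it the idea of shrinking an ellipsoid of value parameters whenever a consistency check fails. Our check is different, and it uses no skipping of states and no linear MDP hidden in the problem. Optimizing over all layers at once is due to \citet{zanette2020learning}, and eliminating hypotheses by their average Bellman error is due to \citet{jiang2017contextual}. Other borrowed ideas are credited where they are used.

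\section{Problem Setting}\label{sec:setting}

The state space is a disjoint union of layers $X_0,\dots,X_H$, each possibly infinite, with $X_H=\{x_H\}$. The action set $A$ is finite. An unknown transition function $P$ moves the state from $X_h$ to $X_{h+1}$. A \emph{rule} for layer $h$ is a map $\sigma:X_h\to\Delta(A)$, and a policy $\pi=(\pi_0,\dots,\pi_{H-1})$ has one rule per layer. For a function $f$ of states and actions we write $f(x,\sigma)=\sum_a\sigma(a|x)f(x,a)$. Given a loss function $\ell$ with values in $[0,1]$, the value functions vanish at $x_H$ and satisfy
\[
Q^\pi(x,a)=\ell(x,a)+\E_{x'\sim P(\cdot|x,a)}[V^\pi(x')],\qquad V^\pi(x)=Q^\pi(x,\pi_h)\qquad(x\in X_h).
\]

Loss functions $\ell_1,\dots,\ell_T$ are fixed in advance, with $T\ge2$. We write $Q_t^\pi$ and $V_t^\pi$ for the value functions under $\ell_t$. In episode $t$ the learner sees the initial state $x_{t,0}$ and runs a policy $\pi_t=(\pi_{t,h})_h$. It observes the states $x_{t,h}$, actions $a_{t,h}$ and losses $\ell_{t,h}=\ell_t(x_{t,h},a_{t,h})$ on its trajectory, and nothing else.\footnote{The observed loss may be any $[0,1]$-valued random variable whose mean, given the earlier episodes and the states and actions of the current episode so far, is $\ell_t(x_{t,h},a_{t,h})$. The proofs are unchanged.} Let $L_t=\sum_h\ell_{t,h}$. The regret against $\pistar$ is
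\[
\Reg(\pistar)=\sum_{t=1}^T\big(V_t^{\pi_t}(x_{t,0})-V_t^{\pistar}(x_{t,0})\big).
\]

\paragraph{Policy classes and realizability.}
The learner knows a feature map $\phi(x,a)\in\R^d$ with $\|\phi(x,a)\|\le1$ and $\phi(x_H,\cdot)=0$, and numbers $B\ge1$ and $\zeta\in[0,1]$. A function $f$ is \emph{$\zeta$-linear on layer $h$} if some $\theta$ with $\|\theta\|\le B$ satisfies $|f(x,a)-\phi(x,a)^\top\theta|\le\zeta$ on $X_h\times A$. We say \emph{linear} when $\zeta=0$.

The learner is also given a \emph{product class} $\Pi=\Pi_0\times\dots\times\Pi_{H-1}$, where each $\Pi_h$ is a set of at most $K$ rules and $K\ge2$. We let $\Pi_H$ contain one dummy rule. Two families of rules are of particular interest. For $w\in\R^d$, the \emph{greedy} rule picks the first action that minimizes $\phi(x,a)^\top w$, and the \emph{log-linear} rule has $\sigma(a|x)\propto\exp(-\phi(x,a)^\top w)$.

\begin{assumption}[Class realizability]\label{as:class}
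For every $t$ and every $\pi\in\Pi$, the function $Q_t^\pi$ is $\zeta$-linear on every layer.
\end{assumption}

When the loss is the same in all episodes, we need less. For a rule $\sigma$ for layer $h+1$, define on layer $h$
\[
Q^{\sigma,\pi}(x,a)=\ell(x,a)+\E_{x'\sim P(\cdot|x,a)}[Q^\pi(x',\sigma)].
\]
This is the action value of following $\sigma$ for one step and $\pi$ afterwards.

\begin{assumption}[One-step realizability at $\pistar$]\label{as:one}
For every $h<H$, the function $Q^{\pistar}$ and the functions $Q^{\sigma,\pistar}$, $\sigma\in\Pi_{h+1}$, are $\zeta$-linear on layer $h$. Moreover, some $\sigma_h^\star\in\Pi_h$ satisfies $|Q^{\pistar}(x,\sigma_h^\star)-V^{\pistar}(x)|\le\zeta$ on $X_h$.
\end{assumption}

The last condition is automatic if $\pistar\in\Pi$. So for a fixed loss, Assumption~\ref{as:class} implies Assumption~\ref{as:one} at every $\pistar\in\Pi$.

\paragraph{Examples.}
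The linear-$Q$ assumption of \citet{luo2021policy} is Assumption~\ref{as:class} for the class of all policies. It can be exponentially more demanding. Take a deterministic binary tree with actions $a\in\{0,1\}$, loss $a$ on layer $H-1$, and no other loss. With $\phi(x,a)=e_a\in\R^2$, every log-linear policy has linear action values. Arbitrary policies produce every $\{0,1\}$-valued function on the $2^{H-1}$ state-action pairs of layer $H-2$. Making all of these $\zeta$-linear with $\zeta<1/2$ requires $d\ge2^{H-1}$.

For a richer example, take a partially observable MDP with finitely many latent states and an arbitrary observation space, and let $x$ be the history. Suppose the posterior over latent states is an unknown linear function of a given representation $\varphi(x)$, which may also contain any amount of irrelevant information. If $\pi$ acts on the current observation only, then $Q_t^\pi(x,a)$ is the posterior mean of a function of the latent state and $a$. Assumption~\ref{as:class} therefore holds with $\phi(x,a)=\varphi(x)\otimes e_a$ for every product class of such policies. The optimal history-dependent policy need not have linear action values.

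\paragraph{Other notation.}
We write $\|z\|_M=\sqrt{z^\top Mz}$, and $M^+$ for the pseudo-inverse. Let $\Phi_h=\{\phi(x,\sigma):x\in X_h,\sigma\in\Pi_h\}$. The notation $\otil(\cdot)$ hides polylogarithmic factors in $d,H,B,T$ and $1/\delta$, but no dependence on $K$ or $|A|$.

\section{Residual Tests}\label{sec:test}

Consider an optimistic algorithm for a fixed loss. It picks a policy and parameters $\theta_0,\dots,\theta_{H-1}$ that fit the Bellman equation on past data and predict the smallest loss. Its regret is controlled by the sum of the Bellman residuals
\[
\ell_{t,h}+\phi(x_{t,h+1},\sigma)^\top\theta_{h+1}-\phi(x_{t,h},a_{t,h})^\top\theta_h,
\]
where $\sigma$ is the rule chosen for layer $h+1$. Fix a layer and write this residual as $y_{t,\sigma}^\top v-\phi_t^\top g$, with $v=(1,\theta_{h+1})$ and $g=\theta_h$. If the conditional mean of $y_{t,\sigma}^\top v$ were linear in $\phi_t$ for every $v$, standard regression bounds would finish the proof. Our assumptions give this only for the true $v$. For the $v$ that the algorithm picks, regression can mispredict, however much data it has.

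Two facts let us learn from such mispredictions. First, the regression estimate is linear in $v$, so its prediction error is $e_t^\top v$ for an \emph{observed vector} $e_t$. Second, the true $v$ has a linear backup under the learner's rule $\sigma$, so $e_t$ is nearly orthogonal to it on average. This second fact is exactly what linearity of the optimal action values alone fails to provide. If the errors at the chosen parameters are large, the vectors $e_t$ thus reveal a linear constraint that the true parameter satisfies and the chosen ones violate. Only $\otil(d)$ substantially new constraints can appear.

\paragraph{An abstract prediction problem.}
We state the test in a form that covers all our applications. The inputs are:
\begin{itemize}[leftmargin=1em,itemsep=0pt]
\item dimensions $d\le m$, and numbers $R,G\ge1$, $\varepsilon\ge0$ and $\delta\in(0,1)$;
\item a set $\calS$ of at most $K$ indices;
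\item sets $\Phi\subset\R^d$ and $\calY\subset\R^m$, whose elements have norm at most $1$ and $2$, respectively.
\end{itemize}
Define
\[
\calB=\Big\{v\in\R^m:\|v\|\le R,\ \sup_{y\in\calY}|y^\top v|\le G\Big\},\qquad
\calB'=\Big\{g\in\R^d:\sup_{\phi\in\Phi}|\phi^\top g|\le G\Big\}.
\]
Let $(\calF_t)$ be a filtration. In round $t\le T$ the tester receives an $\calF_{t-1}$-measurable vector $\phi_t\in\Phi$ and \emph{query} $(\sigma_t,v_t,g_t)$. It then receives $\calF_t$-measurable vectors $y_{t,\sigma}\in\calY$, one for each $\sigma\in\calS$. Rounds may be skipped by an $\calF_{t-1}$-measurable decision. Skipped rounds are omitted from all sums and counts.

\begin{definition}
A triple $(\sigma,v,g)\in\calS\times\calB\times\calB'$ with $\|g\|\le R$ is \emph{true} if, almost surely in every round,
\[
\big|\E[y_{t,\sigma}^\top v\mid\calF_{t-1}]-\phi_t^\top g\big|\le\varepsilon.
\]
A vector $v$ is \emph{valid} if for every $\sigma\in\calS$ there is a $g$ such that $(\sigma,v,g)$ is true.
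\end{definition}

\begin{algorithm}[ht]
\caption{Residual Tester}\label{alg:test}
\textbf{Parameters:} $N=1+\lceil m\log_2(1+R^2T^2)\rceil$ and
$\beta=2+\varepsilon\sqrt T+G\sqrt{3m\ln(9NR^2T)+2\ln((K+T)/\delta)}$.

\textbf{Initialization:} $\Gamma=R^{-2}I_m$. Repeat the following steps. Each repetition is an \emph{epoch}.

\medskip
\textbf{Step 1: Fit the regression.} Summing over all rounds of earlier epochs, set
\[
\Lambda=R^{-2}I_d+\sum_s\phi_s\phi_s^\top,\qquad \Mh_\sigma=\Lambda^{-1}\sum_s\phi_sy_{s,\sigma}^\top\quad(\sigma\in\calS).
\]
During this epoch, call $(\sigma,v,g)\in\calS\times\calB\times\calB'$ \emph{plausible} if
\begin{equation}\label{eq:plausible}
\|v\|_\Gamma^2\le N\qquad\text{and}\qquad\|g-\Mh_\sigma v\|_\Lambda\le\beta.
\end{equation}

\textbf{Step 2: Accumulate residuals.} After each round, with $I$ the rounds of this epoch so far, set
\[
e_s=y_{s,\sigma_s}-\Mh_{\sigma_s}^\top\phi_s,\qquad Z=\sum_{s\in I}e_sv_s^\top,\qquad U=\Gamma^{-1}+\sum_{s\in I}v_sv_s^\top,\qquad \Delta=\frac{ZU^{-1}Z^\top}{4\beta^2}.
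\]

\textbf{Step 3: Test.}
\begin{itemize}[leftmargin=2em,itemsep=0pt,topsep=2pt]
\item If $\sum_{s\in I}\|\phi_s\|_{\Lambda^{-1}}^2>1$, end the epoch.
\item Otherwise, if $\tr(\Gamma^{-1}\Delta)>1$, set $\Gamma\leftarrow\Gamma+\Delta$ and end the epoch. We call this a \emph{cut}.
\item Otherwise, continue with the next round.
\end{itemize}
\end{algorithm}

Algorithm~\ref{alg:test} maintains the usual regression confidence set through $\Lambda$, and the constraints found so far through $\Gamma$. The quantity $v^\top ZU^{-1}Z^\top v$ measures how well the chosen parameters $v_s$ predict the errors $e_s^\top v$. It has the form of the instrumental-variable statistic of \citet{anderson1949estimation}, with the learner's own guesses as instruments.

\begin{lemma}\label{lem:key}
Suppose that every query is plausible when it is made.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
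\item With probability at least $1-\delta$, every true triple $(\sigma,v,g)$ with $v$ valid is plausible at all times.
\item For every $n$, the first $n$ rounds always satisfy $\big|\sum_t(y_{t,\sigma_t}^\top v_t-\phi_t^\top g_t)\big|\le9\beta N\sqrt n$.
\item There are always fewer than $2N$ epochs.
\end{enumerate}
\end{lemma}

Part (b) does not require the queries to be valid. The proof is in Appendix~\ref{app:test} and has three steps. Every valid $v$ has $v^\top\Delta v\le1$ at a cut. Each cut doubles $\det\Gamma$, so there are fewer than $N$ cuts and valid vectors are never excluded. Until a cut occurs, the total prediction error $\sum_{s\in I}e_s^\top v_s=\tr Z$ is $O(\beta\sqrt{N|I|})$.

In every application we take $R=2B$, $G=3H$ and $m\le3d$, so that
\begin{equation}\label{eq:sizes}
N=\otil(d),\qquad\beta=\otil\big(H\sqrt{d+\ln K}\big)+\varepsilon\sqrt T.
\end{equation}

\section{The Fixed-Loss Case}\label{sec:fixed}

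Here $\ell_t=\ell$ for all $t$, and an adversary may choose each initial state after seeing the earlier episodes.

\begin{algorithm}[ht]
\caption{Optimism with Residual Tests (Fixed-Loss Case)}\label{alg:fixed}
\textbf{Initialization:} For each $h<H$, create tester $h$ with $\calS=\Pi_{h+1}$, $\Phi=\Phi_h$, $\calY=[0,1]\times\Phi_{h+1}$, $\varepsilon=3\zeta$, and failure probability $\delta/(2H)$. For $t=1,\dots,T$:

\medskip
\textbf{Step 1: Plan.} Choose $\pi_t\in\Pi$ and $\theta_{t,0},\dots,\theta_{t,H-1}\in\R^d$, with $\theta_{t,H}=0$, to minimize $\phi(x_{t,0},\pi_{t,0})^\top\theta_{t,0}$ subject to
\begin{equation}\label{eq:plan}
\big(\pi_{t,h+1},\,(1,\theta_{t,h+1}),\,\theta_{t,h}\big)\ \text{is plausible for tester $h$, for every }h<H.
\end{equation}
If this is infeasible, run any policy and skip Step 2.

\medskip
\textbf{Step 2: Execute and test.} Run $\pi_t$. Give tester $h$ the query in \eqref{eq:plan} and the data
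\[
\phi_t=\phi(x_{t,h},\pi_{t,h}),\qquad y_{t,\sigma}=\big(\ell_{t,h},\,\phi(x_{t,h+1},\sigma)\big).
\]
\end{algorithm}

\paragraph{Algorithm design.}
Algorithm~\ref{alg:fixed} uses one tester per layer and follows the most optimistic plan that all of them accept. A single transition determines $y_{t,\sigma}$ for every rule $\sigma$, so no importance weights are needed. We regress on $\phi(x_{t,h},\pi_{t,h})$, the mean feature under the rule, because the residuals then telescope exactly along a trajectory.

\paragraph{Regret guarantee.}
Lemma~\ref{lem:key}(a) keeps the comparator's parameters feasible, and Lemma~\ref{lem:key}(b) bounds the gap between predicted and observed loss. The details are in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{as:one}, Algorithm~\ref{alg:fixed} satisfies, with probability at least $1-\delta$,
\[
\Reg(\pistar)=\otil\Big(dH^2\sqrt{(d+\ln K)T}+dH\zeta T\Big).
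\]
\end{theorem}

Discretizing the greedy rules gives a statement that involves only the features.

\begin{corollary}\label{cor:fixed}
Let $\pistar$ be optimal at every state. Suppose that $Q^{\pistar}$, and $Q^{\sigma,\pistar}$ for every greedy rule $\sigma$, are linear on every layer. Then Algorithm~\ref{alg:fixed}, run on a suitable class of greedy policies, has $\Reg(\pistar)=\otil(\sqrt{d^3H^4T})$ with probability at least $1-\delta$.
\end{corollary}

With a fixed initial state, the uniform mixture of $\pi_1,\dots,\pi_T$ is therefore $\epsilon$-optimal after $\otil(d^3H^4/\epsilon^2)$ episodes. Without the condition on $Q^{\sigma,\pistar}$, exponentially many episodes are needed \citep{weisz2021exponential}.

\section{The Adversarial Case}\label{sec:adv}

Now the losses vary and every episode starts at the same state $x_0$. Fix any reference policy $\pi^\circ\in\Pi$. Let $\theta_t^\pi=(\theta_{t,h}^\pi)_{h<H}\in\R^D$, with $D=dH$, collect the parameters from Assumption~\ref{as:class}, and let $\vartheta_t=\theta_t^{\pi^\circ}$. We reduce the problem to a linear bandit whose loss vector is $\vartheta_t$.

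\paragraph{Policy features and widths.}
A \emph{bank} consists of one tester for each $h<H$. Tester $h$ has $\calS=\Pi_{h+1}$, $\Phi=\Phi_h$, $\calY=\Phi_{h+1}\times(-\Phi_{h+1})$ and $\varepsilon=4\zeta$, and it receives the data
\begin{equation}\label{eq:advdata}
\phi_t=\phi(x_{t,h},\pi_{t,h}),\qquad y_{t,\sigma}=\big(\phi(x_{t,h+1},\sigma),\,-\phi(x_{t,h+1},\pi^\circ_{h+1})\big).
\end{equation}
These data contain no losses, because the immediate loss cancels in $Q_t^\pi-Q_t^{\pi^\circ}$. Past episodes therefore remain informative when the loss changes.

For $\pi\in\Pi$, let $\calE(\pi)$ be the set of $(\theta,\vartheta)\in\R^D\times\R^D$ such that, with $\theta_H=\vartheta_H=0$,
\begin{equation}\label{eq:advquery}
\big(\pi_{h+1},\,(\theta_{h+1},\vartheta_{h+1}),\,\theta_h-\vartheta_h\big)\ \text{is plausible for tester $h$, for every }h<H.
\end{equation}
The \emph{width} of $\pi$ is
\begin{equation}\label{eq:width}
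u(\pi)=\max\big\{\phi(x_0,\pi_0)^\top\theta_0:(\theta,0)\in\calE(\pi)\big\}\in[0,3H].
\end{equation}
The set $\calE(\pi)$ is convex and symmetric. By Lemma~\ref{lem:recovery}, there is a \emph{feature} $z(\pi)\in\R^D$, determined by $\calE(\pi)$, such that
\begin{equation}\label{eq:feature}
\big|\phi(x_0,\pi_0)^\top\theta_0-z(\pi)^\top\vartheta\big|\le u(\pi)\qquad\text{for all }(\theta,\vartheta)\in\calE(\pi).
\end{equation}
This vector need not be close to any feature expectation of $\pi$. It only has to predict values correctly for losses that satisfy Assumption~\ref{as:class}.

\begin{algorithm}[ht]
\caption{Exponential Weights with Residual Tests (Adversarial Case)}\label{alg:adv}
\textbf{Parameters:} $J=\lceil\log_2T\rceil$, $\gamma=\min\{1/2,\sqrt{DH\ln K/T}\}$, $\eta=\gamma/(9DH)$.

\textbf{Initialization:} Create banks $1,\dots,J$, giving each tester failure probability $1/(JHT)$. For $t=1,\dots,T$:

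\medskip
\textbf{Step 1: Compute features.} For each $\pi\in\Pi$, let $u_t(\pi)$ be its smallest width over the banks, and let $z_t(\pi)$ be its feature in a bank attaining this width. Set $w_t(\pi)=u_t(\pi)+\zeta$.

\medskip
\textbf{Step 2: Execute.} Let $p_t(\pi)\propto\exp\big(-\eta\sum_{s<t}(\Lh_s(\pi)-b_s(\pi))\big)$, and let $\mu_t$ be the design of Lemma~\ref{lem:design} for the vectors $z_t(\pi)$. Draw $\pi_t\sim q_t=(1-\gamma)p_t+\gamma\mu_t$ and run it.

\medskip
\textbf{Step 3: Construct estimators and bonuses.} With $\Sigma_t=\E_{\pi\sim q_t}[z_t(\pi)z_t(\pi)^\top]$ and $\omega_t=\sqrt{\E_{\pi\sim q_t}[w_t(\pi)^2]}$, set
\[
\Lh_t(\pi)=z_t(\pi)^\top\Sigma_t^+z_t(\pi_t)L_t,\qquad b_t(\pi)=w_t(\pi)+\omega_t\|z_t(\pi)\|_{\Sigma_t^+}.
\]

\textbf{Step 4: Test.} If $u_t(\pi_t)\in(3H2^{-j},6H2^{-j}]$ for some $j\in\{1,\dots,J\}$, let $\theta$ attain the width \eqref{eq:width} of $\pi_t$ in bank $j$. Give that bank the queries \eqref{eq:advquery} for $\pi_t$ and $(\theta,0)$, and the data \eqref{eq:advdata}. All other banks skip the episode.
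\end{algorithm}

\paragraph{Algorithm design.}
Steps 2 and 3 of Algorithm~\ref{alg:adv} follow the exponential-weights method of \citet{liu2024towards} for linear MDPs. As in \citet{luo2021policy}, the bonus cancels the estimation error of the comparator, and the learner pays only for the average bonus of its own policies.

Step 4 submits to the testers the parameters that make the played policy uncertain. A large width thus appears as a large Bellman residual, which Lemma~\ref{lem:key}(b) limits. Using one bank for each scale of width, as in \citet{auer2002using}, turns this into a bound on the sum of squared widths.

\paragraph{Regret guarantee.}
The following results are proved in Appendix~\ref{app:adv}.

\begin{theorem}\label{thm:adv}
Under Assumption~\ref{as:class}, Algorithm~\ref{alg:adv} satisfies, for every $\pistar\in\Pi$,
\[
\E[\Reg(\pistar)]=\otil\Big(d^{3/2}H^{5/2}\sqrt{(d+\ln K)T}+(dH)^{3/2}\zeta T\Big).
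\]
\end{theorem}

\begin{corollary}\label{cor:adv}
Suppose that $Q_t^\pi$ is $\zeta$-linear on every layer, for every $t$ and every policy $\pi$ made of log-linear rules. Then Algorithm~\ref{alg:adv}, run on a suitable class of such policies, satisfies for \emph{every} policy $\pistar$
\[
\E[\Reg(\pistar)]=\otil\big(d^2H^{5/2}\sqrt T+(dH)^{3/2}\zeta T\big)+H\ln|A|.
\]
The same holds for greedy rules, without the last term.
\end{corollary}

The rate $\sqrt T$ cannot be improved, since $H=1$ includes multi-armed bandits.

\section{The Average-Loss Case}\label{sec:avg}

In this section there are no layers or episodes. The learner takes $T$ consecutive steps in an MDP with a fixed loss. We assume that the optimality equation
\[
\rho^\star+q^\star(x,a)=\ell(x,a)+\E_{x'\sim P(\cdot|x,a)}\big[\min_{a'}q^\star(x',a')\big]
\]
has a solution with $\rho^\star\in[0,1]$ and $|q^\star|\le H$, where $H\ge1$ is now a known bound. Then $\rho^\star$ is the optimal average loss.

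\paragraph{Algorithm design.}
Let $W$ be a $1$-net of the ball of radius $BT$ in $\R^d$, of size at most $(3BT)^d$. We use one tester, with $\calS$ the greedy rules for $w\in W$, $\Phi=\{\phi(x,a)\}_{x,a}$, $\calY=[0,1]\times\{-1\}\times\Phi$ and $\varepsilon=2/T$.

At the start of each of its epochs, choose $(\sigma,\rho,\theta)$ with the smallest $\rho$ such that $(\sigma,(1,\rho,\theta),\theta)$ is plausible. If there is none, act arbitrarily from then on. Otherwise follow $\sigma$ during the epoch, and submit this triple in every step with the data
\[
\phi_t=\phi(x_t,a_t),\qquad y_{t,\sigma'}=\big(\ell(x_t,a_t),\,-1,\,\phi(x_{t+1},\sigma')\big).
\]
This adds the residual test to the optimistic fixed-point method of \citet{wei2021learning}.

\paragraph{Regret guarantee.}
We recover the rate that method attains in linear MDPs. The proof is in Appendix~\ref{app:avg}.

\begin{theorem}\label{thm:avg}
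Suppose that $q^\star$ is linear, and that $(x,a)\mapsto\ell(x,a)-\rho^\star+\E_{x'\sim P(\cdot|x,a)}[q^\star(x',\sigma)]$ is linear for every greedy rule $\sigma$. Then, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\big(\ell(x_t,a_t)-\rho^\star\big)=\otil\big(H\sqrt{d^3T}\big).
\]
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We return to episodic MDPs with a fixed loss and a fixed initial state. The upper bounds use the product structure to replace one rule of a policy by a rule of another. The next theorem shows that some such closure is necessary. Its construction adapts those of \citet{weisz2021exponential} and \citet{wang2021exponential}.

\begin{theorem}\label{thm:stat}
There is a constant $c>0$ such that for all $d,H\ge1/c$ there are a feature map, a set $\Pi$ of policies with $\ln|\Pi|\le d$, and a family of MDPs with the following properties. In each MDP, $Q^\pi$ is linear on every layer with $B=2$, for all $\pi\in\Pi$. Yet for every $T\le2^{c\min\{d,H\}}/(4H)$, every algorithm has expected regret at least $T/2$ against some policy in $\Pi$ on some MDP in the family.
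\end{theorem}

The search in Algorithm~\ref{alg:fixed} also cannot be replaced by an efficient procedure. The reduction builds on the variable-flipping game of \citet{kane2022computational}, rearranged so that one-step deviations have linear values.

\begin{theorem}\label{thm:comp}
Consider MDPs with three actions that satisfy the hypothesis of Corollary~\ref{cor:fixed} with $B=4\sqrt d$. Suppose that, for some constant $c$, an algorithm has expected regret at most $(dH)^cT^{1-1/c}$ on all of them, and runs in time polynomial in $d$, $H$, $T$ and the description length of a state. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if the algorithm may evaluate $\phi$ and $P$ at any state and action.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusions and Future Directions}

A linear critic that is accurate for a product class of policies is enough for $\sqrt T$ regret, without coverage, a simulator or completeness. For a fixed loss, accuracy for one-step deviations already separates polynomial from exponential sample complexity.

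Several questions remain. Theorem~\ref{thm:comp} concerns the one-step condition, so it leaves open whether realizability for the whole log-linear class permits an efficient algorithm. Corollary~\ref{cor:fixed} is a factor $\sqrt d$ above the linear bandit rate $d\sqrt T$. Finally, the residual test uses linearity of the regression estimate in its target, and nonlinear critics would need a different argument.

\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Auxiliary Lemmas}

\begin{lemma}[Theorem 1 of \citealp{abbasi2011improved}]\label{lem:selfnorm}
Let $a_s$ be $\calF_{s-1}$-measurable vectors. Let $c_s$ be $\calF_s$-measurable scalars that are mean-zero and $G$-sub-Gaussian given $\calF_{s-1}$. Fix $V_0\succ0$ and let $V_t=V_0+\sum_{s\le t}a_sa_s^\top$. With probability at least $1-\delta$, for all $t$,
\[
\Big\|\sum_{s\le t}c_sa_s\Big\|_{V_t^{-1}}^2\le G^2\Big(\ln\frac{\det V_t}{\det V_0}+2\ln\frac1\delta\Big).
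\]
\end{lemma}

\begin{lemma}\label{lem:proj}
If $V\succ0$ and $V\succeq\sum_sa_sa_s^\top$, then $\|\sum_sc_sa_s\|_{V^{-1}}^2\le\sum_sc_s^2$ for all scalars $c_s$.
\end{lemma}
\begin{proof}
For every $u$, Cauchy--Schwarz gives $(\sum_sc_sa_s^\top u)^2\le\|u\|_V^2\sum_sc_s^2$. Maximize over $\|u\|_V=1$.
\end{proof}

\begin{lemma}[Exponential weights; see the auxiliary lemmas of \citealp{luo2021policy}]\label{lem:hedge}
Let $c_t\in\R^\Pi$ satisfy $|\eta c_t(\pi)|\le1$, and let $p_t(\pi)\propto\exp(-\eta\sum_{s<t}c_s(\pi))$. For every $\pistar\in\Pi$,
\[
\sum_t\big(\langle p_t,c_t\rangle-c_t(\pistar)\big)\le\frac{\ln|\Pi|}{\eta}+\eta\sum_t\langle p_t,c_t^2\rangle.
\]
\end{lemma}

\begin{lemma}[\citealp{kiefer1960equivalence}]\label{lem:design}
For any finite family of vectors in $\R^D$, there is a distribution $\mu$ on the family with the following property. Every vector $z$ of the family lies in the range of $\Sigma=\E_{\mu}[zz^\top]$ and satisfies $\|z\|_{\Sigma^+}^2\le D$.
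\end{lemma}

The last lemma is Smolyak's observation that linear functionals have optimal linear recovery methods.

\begin{lemma}\label{lem:recovery}
Let $\calE\subset\R^D\times\R^D$ be closed, convex and symmetric, with the origin in its interior. Let $\lambda$ be a linear functional on $\R^D$ with $u=\sup\{\lambda(\theta):(\theta,0)\in\calE\}<\infty$. Then some $z\in\R^D$ satisfies $|\lambda(\theta)-z^\top\vartheta|\le u$ for all $(\theta,\vartheta)\in\calE$.
\end{lemma}
\begin{proof}
The set $\calE$ is the unit ball of a seminorm $\|\cdot\|_\calE$, and $|\lambda(\theta)|\le u\|(\theta,0)\|_\calE$ for all $\theta$. By the Hahn--Banach theorem, $(\theta,0)\mapsto\lambda(\theta)$ extends to a linear functional on $\R^D\times\R^D$ bounded in absolute value by $u\|\cdot\|_\calE$. Every linear extension has the form $\lambda(\theta)-z^\top\vartheta$.
\end{proof}

\section{Proofs Omitted in Section~\ref{sec:test}}\label{app:test}

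We prove the parts of Lemma~\ref{lem:key} in reverse order. We use $\beta\ge\max\{2,G\}$ and $N\ge m$, and the inequality $\det(I+M)\ge1+\tr M$ for $M\succeq0$.

\begin{proof}[Proof of Lemma~\ref{lem:key}(c)]
If an epoch ends by the first rule of Step 3, then $\det\Lambda$ at least doubles. Since $R^{-2}I\preceq\Lambda\preceq(R^{-2}+T)I$, this happens at most $d\log_2(1+R^2T)\le N-1$ times.

A cut at least doubles $\det\Gamma$. To bound the growth of $\Gamma$, fix a unit vector $u\in\R^m$. Lemma~\ref{lem:proj} gives $\|\Mh_\sigma u\|_\Lambda\le2\sqrt T$ for every $\sigma$. At a cut we have $\sum_{s\in I}\|\phi_s\|_{\Lambda^{-1}}^2\le1$, so
\[
\Big(\sum_{s\in I}(e_s^\top u)^2\Big)^{1/2}\le2\sqrt T+2\sqrt T\Big(\sum_{s\in I}\|\phi_s\|_{\Lambda^{-1}}^2\Big)^{1/2}\le4\sqrt T.
\]
Applying Lemma~\ref{lem:proj} again,
\[
u^\top\Delta u=\frac1{4\beta^2}\Big\|\sum_{s\in I}(e_s^\top u)v_s\Big\|_{U^{-1}}^2\le\frac{16T}{4\beta^2}\le T.
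\]
There are at most $T$ cuts, so $\Gamma\preceq(R^{-2}+T^2)I$ throughout. The number of cuts is therefore at most $m\log_2(1+R^2T^2)\le N-1$. In total there are at most $2N-1$ epochs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(b)]
Consider an epoch that contains $n_k\ge1$ of the first $n$ rounds. Let $I$ be these rounds, excluding the round that ends the epoch if it is among them. The excluded round contributes at most $2G\le2\beta$ in absolute value, because $v_t\in\calB$ and $g_t\in\calB'$. For $s\in I$,
\[
y_{s,\sigma_s}^\top v_s-\phi_s^\top g_s=e_s^\top v_s+\phi_s^\top(\Mh_{\sigma_s}v_s-g_s).
\]
Neither stopping rule holds for $I$. By \eqref{eq:plausible} and Cauchy--Schwarz,
\[
\sum_{s\in I}\big|\phi_s^\top(\Mh_{\sigma_s}v_s-g_s)\big|\le\beta\sum_{s\in I}\|\phi_s\|_{\Lambda^{-1}}\le\beta\sqrt{n_k}.
\]
Also $\|\Gamma^{-1/2}ZU^{-1/2}\|_F^2=4\beta^2\tr(\Gamma^{-1}\Delta)\le4\beta^2$, and $\tr(\Gamma U)=m+\sum_{s\in I}\|v_s\|_\Gamma^2\le2Nn_k$. Hence
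\[
\Big|\sum_{s\in I}e_s^\top v_s\Big|=|\tr Z|\le\|\Gamma^{-1/2}ZU^{-1/2}\|_F\,\|U^{1/2}\Gamma^{1/2}\|_F\le2\beta\sqrt{2Nn_k}.
\]
The epoch contributes at most $6\beta\sqrt{Nn_k}$. By part (c), $\sum_k\sqrt{n_k}\le\sqrt{2Nn}$, so the total is at most $9\beta N\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(a)]
Let $\xi_{s,\sigma}=y_{s,\sigma}-\E[y_{s,\sigma}\mid\calF_{s-1}]$ and $\beta_0=\beta-1-\varepsilon\sqrt T$.

\emph{Concentration.} We claim that with probability at least $1-\delta$, at all times and for all $v\in\calB$ and $\sigma\in\calS$,
\begin{equation}\label{eq:conc}
\Big\|\sum_{s\text{ in earlier epochs}}(\xi_{s,\sigma}^\top v)\phi_s\Big\|_{\Lambda^{-1}}\le\beta_0,\qquad
\Big\|\sum_{s\in I}(\xi_{s,\sigma_s}^\top v)v_s\Big\|_{U^{-1}}\le\beta_0.
\end{equation}
Take a $1/(4\sqrt T)$-net of $\calB$, contained in $\calB$, of size at most $(1+8R\sqrt T)^m$. For $v$ in the net, $|y_{s,\sigma}^\top v|\le G$. So both scalar sequences in \eqref{eq:conc} are conditionally mean-zero and $G$-sub-Gaussian. For each such $v$, apply Lemma~\ref{lem:selfnorm} as follows.
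\begin{itemize}[leftmargin=1em,itemsep=0pt]
\item For each $\sigma$, take $a_s=\phi_s$ and $V_0=R^{-2}I$. The determinant ratio is at most $(1+R^2T)^d$.
\item For each $k\le T$, take $V_0=I$, with $a_s=\Gamma^{1/2}v_s$ if round $s$ is in epoch $k$ and $a_s=0$ otherwise. These vectors are $\calF_{s-1}$-measurable and have $\|a_s\|^2\le N$. The determinant ratio is at most $(1+NT)^m$.
\end{itemize}
In skipped rounds take $a_s=0$. A union bound over at most $(K+T)(1+8R\sqrt T)^m$ events gives \eqref{eq:conc} on the net, with $\beta_0-1$ in place of $\beta_0$. Since $\|\xi_{s,\sigma}\|\le4$, moving $v$ to its nearest net point changes each scalar by at most $1/\sqrt T$. By Lemma~\ref{lem:proj}, this changes each norm by at most $1$, which proves the claim. Assume \eqref{eq:conc} from now on.

\emph{Regression.} Let $(\sigma,v,g)$ be true. Then $y_{s,\sigma}^\top v=\phi_s^\top g+\xi_{s,\sigma}^\top v+r_s$ with $|r_s|\le\varepsilon$. Therefore
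\[
\Mh_\sigma v-g=\Lambda^{-1}\Big(\sum_s(\xi_{s,\sigma}^\top v+r_s)\phi_s-R^{-2}g\Big).
\]
Using \eqref{eq:conc}, Lemma~\ref{lem:proj} and $\|g\|_{\Lambda^{-1}}\le R^2$, we get
\begin{equation}\label{eq:ridge}
\|\Mh_\sigma v-g\|_\Lambda\le\beta_0+\varepsilon\sqrt T+1=\beta.
\end{equation}

\emph{Cuts.} Let $v$ be valid. For each $\sigma$, choose $g(\sigma)$ such that $(\sigma,v,g(\sigma))$ is true. In the epoch leading to a cut,
\[
e_s^\top v=\xi_{s,\sigma_s}^\top v+r_s+\phi_s^\top\big(g(\sigma_s)-\Mh_{\sigma_s}v\big),\qquad|r_s|\le\varepsilon.
\]
By \eqref{eq:ridge}, the last term is at most $\beta\|\phi_s\|_{\Lambda^{-1}}$ in absolute value, so its squares sum to at most $\beta^2$ over $I$. Now \eqref{eq:conc} and Lemma~\ref{lem:proj} give
\[
\|Z^\top v\|_{U^{-1}}=\Big\|\sum_{s\in I}(e_s^\top v)v_s\Big\|_{U^{-1}}\le\beta_0+\varepsilon\sqrt T+\beta\le2\beta.
\]
Thus $v^\top\Delta v\le1$. Initially $\|v\|_\Gamma^2\le1$, and there are at most $N-1$ cuts. Hence $\|v\|_\Gamma^2\le N$ at all times. Together with \eqref{eq:ridge}, this is \eqref{eq:plausible}.
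\end{proof}

\section{Details Omitted in Section~\ref{sec:fixed}}\label{app:fixed}

Here and in Appendix~\ref{app:adv}, the filtration of a tester for layer $h$ is defined as follows. The $\sigma$-algebra $\calF_{t-1}$ is generated by the earlier episodes, the choice of $\pi_t$, and the states and actions of episode $t$ up to the arrival at $x_{t,h}$. The vector $\phi_t$, the query and the decision to skip are all $\calF_{t-1}$-measurable.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\theta_h^\star$ and $\theta_h^\sigma$ be the parameters of $Q^{\pistar}$ and $Q^{\sigma,\pistar}$ on layer $h$, and let $\theta_H^\star=0$. Put $v_h^\star=(1,\theta_{h+1}^\star)$. For tester $h$ we have $v_h^\star\in\calB$ and $\theta_h^\star,\theta_h^\sigma\in\calB'$, because action values lie in $[0,H]$ and $\zeta\le1$. For every $\sigma\in\Pi_{h+1}$,
\[
\big|\E[y_{t,\sigma}^\top v_h^\star\mid\calF_{t-1}]-Q^{\sigma,\pistar}(x_{t,h},\pi_{t,h})\big|\le\zeta.
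\]
Hence $(\sigma,v_h^\star,\theta_h^\sigma)$ is true for every $\sigma$, and $v_h^\star$ is valid. Also $|Q^{\sigma_{h+1}^\star,\pistar}-Q^{\pistar}|\le\zeta$ on layer $h$, so $(\sigma_{h+1}^\star,v_h^\star,\theta_h^\star)$ is true with $\varepsilon=3\zeta$.

By Lemma~\ref{lem:key}(a), with probability at least $1-\delta/2$ the plan $(\sigma_h^\star,\theta_h^\star)_h$ satisfies \eqref{eq:plan} in every episode. On this event,
\begin{equation}\label{eq:optimism}
\phi(x_{t,0},\pi_{t,0})^\top\theta_{t,0}\le\phi(x_{t,0},\sigma_0^\star)^\top\theta_0^\star\le V^{\pistar}(x_{t,0})+2\zeta.
\end{equation}
Telescoping along the trajectory gives
\[
L_t-\phi(x_{t,0},\pi_{t,0})^\top\theta_{t,0}
=\sum_{h=0}^{H-1}\Big(\ell_{t,h}+\phi(x_{t,h+1},\pi_{t,h+1})^\top\theta_{t,h+1}-\phi(x_{t,h},\pi_{t,h})^\top\theta_{t,h}\Big).
\]
The term with index $h$ is $y_{t,\sigma_t}^\top v_t-\phi_t^\top g_t$ for tester $h$. Lemma~\ref{lem:key}(b) and \eqref{eq:optimism} therefore give
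\[
\sum_t\big(L_t-V^{\pistar}(x_{t,0})\big)\le9H\beta N\sqrt T+2\zeta T.
\]
By Azuma's inequality, $\sum_t(V^{\pi_t}(x_{t,0})-L_t)\le H\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. Add the two bounds and use \eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $W$ be a $1$-net of the ball of radius $BT$, with $|W|\le(3BT)^d$. Let $\Pi_h$ consist of the greedy rules for $w\in W$. If $\|w-T\theta_h^\star\|\le1$, then $\phi(x,a)^\top w/T$ is within $1/T$ of $Q^{\pistar}(x,a)$. The greedy rule $\sigma$ for this $w$ thus has $0\le Q^{\pistar}(x,\sigma)-V^{\pistar}(x)\le2/T$. So Assumption~\ref{as:one} holds with $\zeta=2/T$ and $\ln K=\otil(d)$, and Theorem~\ref{thm:fixed} applies.
\end{proof}

\section{Details Omitted in Section~\ref{sec:adv}}\label{app:adv}

For a fixed $\sigma$, the plausible pairs $(v,g)$ form a compact, convex, symmetric neighborhood of the origin. So $\calE(\pi)$ is closed, convex and symmetric, contains the origin in its interior, and has a compact section at $\vartheta=0$. This justifies \eqref{eq:width} and \eqref{eq:feature}. The bound $u(\pi)\le3H$ follows from $\theta_0\in\calB'$.

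We first show that the widths bound the prediction error, and then that the widths of the played policies are small.

\begin{lemma}\label{lem:accurate}
With probability at least $1-1/T$, for all $t$ and all $\pi\in\Pi$,
\begin{equation}\label{eq:accurate}
\big|V_t^\pi(x_0)-z_t(\pi)^\top\vartheta_t\big|\le w_t(\pi).
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$, $\pi$ and $h<H$, and let $v=(\theta_{t,h+1}^\pi,\vartheta_{t,h+1})$, with $v=0$ for $h=H-1$. For $\sigma\in\Pi_{h+1}$, let $\pi'$ be $\pi$ with its rule for layer $h+1$ replaced by $\sigma$. Since $\Pi$ is a product class, $\pi'\in\Pi$. For $x\in X_h$,
\[
\E_{x'\sim P(\cdot|x,a)}\big[Q_t^\pi(x',\sigma)-V_t^{\pi^\circ}(x')\big]=Q_t^{\pi'}(x,a)-Q_t^{\pi^\circ}(x,a).
\]
The quantity inside the expectation is within $2\zeta$ of $(\phi(x',\sigma),-\phi(x',\pi_{h+1}^\circ))^\top v$. The right side is within $2\zeta$ of $\phi(x,a)^\top g$, where $g=\theta_{t,h}^{\pi'}-\vartheta_{t,h}$. Both quantities lie in $[-H,H]$, and $\|v\|,\|g\|\le2B$. So $v\in\calB$ and $g\in\calB'$.

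The data \eqref{eq:advdata} do not involve the losses, so this calculation applies in every round of the tester. Thus $(\sigma,v,g)$ is true, and $v$ is valid. Taking $\sigma=\pi_{h+1}$ gives the triple in \eqref{eq:advquery} for $(\theta_t^\pi,\vartheta_t)$.

Apply Lemma~\ref{lem:key}(a) to all $JH$ testers. With probability at least $1-1/T$, we have $(\theta_t^\pi,\vartheta_t)\in\calE(\pi)$ in every bank, at all times, for all $t$ and $\pi$. Now use \eqref{eq:feature} and $|V_t^\pi(x_0)-\phi(x_0,\pi_0)^\top\theta_{t,0}^\pi|\le\zeta$.
\end{proof}

\begin{lemma}\label{lem:widths}
Let $C=9H\beta N$. Then $\sum_tu_t(\pi_t)^2\le5JC^2$ always holds.
\end{lemma}
\begin{proof}
Suppose bank $j$ receives $n_j$ episodes, and let $a_j=3H2^{-j}$. In each of these episodes, the width of $\pi_t$ in bank $j$ is at least $u_t(\pi_t)>a_j$. With $\theta$ as in Step 4, this width equals
\[
\phi(x_0,\pi_{t,0})^\top\theta_0=\sum_{h=0}^{H-1}\Big(\phi(x_{t,h},\pi_{t,h})^\top\theta_h-\phi(x_{t,h+1},\pi_{t,h+1})^\top\theta_{h+1}\Big).
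\]
The term with index $h$ is $\phi_t^\top g_t-y_{t,\sigma_t}^\top v_t$ for tester $h$ of bank $j$. Lemma~\ref{lem:key}(b) gives $n_ja_j\le C\sqrt{n_j}$. These episodes therefore contribute at most $n_j(2a_j)^2\le4C^2$ to the sum. An episode that goes to no bank has $u_t(\pi_t)\le3H/T$, and all such episodes together contribute at most $9H^2/T\le C^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
If $\gamma=1/2$, then $T\le4DH\ln K$ and the trivial bound $HT$ suffices. Assume $\gamma<1/2$. Write $V_t(\pi)=V_t^\pi(x_0)$ and $c_t=\Lh_t-b_t$, and let $\E_t$ condition on the episodes before $t$.

\emph{Size of the estimators.} By Lemma~\ref{lem:design}, each $z_t(\pi)$ is in the range of $\Sigma_t$ and has $\|z_t(\pi)\|_{\Sigma_t^+}^2\le D/\gamma$. Since $w_t\le4H$, we get $|\Lh_t|\le DH/\gamma$ and $0\le b_t\le8DH/\gamma$. Hence $|\eta c_t|\le1$ and $\eta b_t\le1$. Next, $p_t\le2q_t$ and $\E_{\pi\sim q_t}\|z_t(\pi)\|_{\Sigma_t^+}^2\le D$, while $\E_t[\Lh_t(\pi)^2]\le H^2\|z_t(\pi)\|_{\Sigma_t^+}^2$. It follows that
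\begin{equation}\label{eq:moments}
\langle p_t,b_t\rangle\le4\sqrt D\,\omega_t,\qquad
\eta\,\E_t\langle p_t,c_t^2\rangle\le4\eta DH^2+2\langle p_t,b_t\rangle.
\end{equation}

\emph{Bias.} Let $r_t(\pi)=V_t(\pi)-z_t(\pi)^\top\vartheta_t$. Then
\[
\E_t\Lh_t(\pi)-V_t(\pi)=-r_t(\pi)+\E_{\pi'\sim q_t}\big[z_t(\pi)^\top\Sigma_t^+z_t(\pi')\,r_t(\pi')\big].
\]
Whether \eqref{eq:accurate} holds for all $\pi$ in episode $t$ is determined before that episode. If it holds, Cauchy--Schwarz gives $|\E_t\Lh_t(\pi)-V_t(\pi)|\le b_t(\pi)$, and therefore
\begin{equation}\label{eq:bias}
\langle p_t,V_t\rangle-V_t(\pistar)\le\E_t\big[\langle p_t,c_t\rangle-c_t(\pistar)\big]+2\langle p_t,b_t\rangle.
\end{equation}
If it fails, \eqref{eq:bias} still holds after adding $3/\eta$ to the right side, because $|c_t|\le1/\eta$ and $H\le1/\eta$. By Lemma~\ref{lem:accurate}, these additions sum to at most $3/\eta$ in expectation.

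\emph{Combining the bounds.} Sampling from $q_t$ instead of $p_t$ costs at most $\gamma H$ per episode. Summing \eqref{eq:bias} and using Lemma~\ref{lem:hedge} and \eqref{eq:moments}, we obtain
\[
\E[\Reg(\pistar)]\le\frac{H\ln K+3}{\eta}+4\eta DH^2T+\gamma HT+16\sqrt D\sum_t\E[\omega_t].
\]
The first three terms are $O(H^2\sqrt{dT\ln K})$. For the last term, Cauchy--Schwarz and Lemma~\ref{lem:widths} give
\[
\sum_t\E[\omega_t]\le\Big(T\,\E\sum_tw_t(\pi_t)^2\Big)^{1/2}\le\sqrt{T(10JC^2+2\zeta^2T)}.
\]
By \eqref{eq:sizes}, $C=\otil(dH^2\sqrt{d+\ln K}+dH\zeta\sqrt T)$. Substituting $D=dH$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
Let $\Pi_h$ consist of the log-linear rules with $w$ in the net $W$ from the proof of Corollary~\ref{cor:fixed}. Then $\ln K=\otil(d)$ and Theorem~\ref{thm:adv} applies. It remains to find a policy $\pi\in\Pi$ that is nearly optimal for the average loss $\bar\ell=\frac1T\sum_t\ell_t$.

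Construct $\pi$ backwards. Once its rules after layer $h$ are fixed, its action-value function $\bar Q^\pi$ under $\bar\ell$ is determined on layer $h$. This function is an average of $\zeta$-linear functions, so it is $\zeta$-linear with some parameter $\bar\theta_h$. Let $\pi_h$ be the rule for a vector $w\in W$ with $\|w-T\bar\theta_h\|\le1$. A log-linear rule satisfies $\phi(x,\pi_h)^\top w\le\min_a\phi(x,a)^\top w+\ln|A|$. Hence
\[
\bar Q^\pi(x,\pi_h)\le\min_a\bar Q^\pi(x,a)+2\zeta+\frac{2+\ln|A|}{T}\qquad(x\in X_h).
\]
By backward induction, every policy $\pistar$ satisfies $\sum_t(V_t^\pi(x_0)-V_t^{\pistar}(x_0))\le H(2\zeta T+2+\ln|A|)$. For greedy rules the same argument holds without the term $\ln|A|$.
\end{proof}

\section{Details Omitted in Section~\ref{sec:avg}}\label{app:avg}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Let $\calF_{t-1}$ contain the history up to $(x_t,a_t)$. Write $q^\star=\phi^\top\theta^\star$ and $v^\star=(1,\rho^\star,\theta^\star)$. Then $\|v^\star\|\le2B$ and $|y^\top v^\star|\le1+H$ on $\calY$, so $v^\star\in\calB$. Moreover,
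\[
\E[y_{t,\sigma}^\top v^\star\mid\calF_{t-1}]=\ell(x_t,a_t)-\rho^\star+\E_{x'\sim P(\cdot|x_t,a_t)}[q^\star(x',\sigma)].
\]
By hypothesis, the right side is a linear function of $\phi_t$, and this function is bounded by $1+H$ on $\Phi$. So $v^\star$ is valid.

Let $\sigma^\star$ be the greedy rule for some $w\in W$ with $\|w-T\theta^\star\|\le1$. It satisfies $0\le q^\star(x,\sigma^\star)-\min_aq^\star(x,a)\le2/T$. By the optimality equation, $(\sigma^\star,v^\star,\theta^\star)$ is true. On the event of Lemma~\ref{lem:key}(a), this triple is always plausible, so the choice $(\sigma_t,\rho_t,\theta_t)$ in force at step $t$ has $\rho_t\le\rho^\star$.

Greedy rules are deterministic, so $\phi_t=\phi(x_t,\sigma_t)$ and
\[
\ell(x_t,a_t)-\rho_t=\big(y_{t,\sigma_t}^\top v_t-\phi_t^\top g_t\big)+\big(\phi(x_t,\sigma_t)-\phi(x_{t+1},\sigma_t)\big)^\top\theta_t.
\]
Within an epoch, the last term telescopes to at most $6H$, because $\theta_t\in\calB'$. By parts (b) and (c) of Lemma~\ref{lem:key}, the regret is at most $9\beta N\sqrt T+12HN$. The theorem follows from \eqref{eq:sizes} with $\ln K=\otil(d)$.
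\end{proof}

\section{Proofs Omitted in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $n=\lfloor e^{(d-2)/16}\rfloor$. By Hoeffding's inequality and a union bound, there are $n$ normalized sign vectors $s_a\in\R^{d-2}$ with pairwise inner products in $[-1/2,1/2]$. The unit vectors $u_a=(1,s_a)/\sqrt2$ then satisfy $0\le u_a^\top u_b\le3/4$ for $a\ne b$. Let $A=[n]$ and $\Pi=\{\pi^b:b\in[n]\}$, where $\pi^b$ always plays $b$.

\emph{The MDPs.} There is one MDP for each $a^\star\in[n]$. Each of the layers $1,\dots,H-1$ has a dead state, which leads to the next dead state. The other states are called live. They are $x_0$, the pairs $(b,i)\in[n]\times\{0,1\}$ on layers $1,\dots,H-2$, and the labels $b\in[n]$ on layer $H-1$. The features are $\phi=(1,f)/\sqrt2$, with $f=0$ at dead states. From live states, the transitions and features are as follows, and all remaining probability goes to the dead state.
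\begin{itemize}[leftmargin=1em,itemsep=0pt]
\item On layers $h\le H-3$, action $a$ leads to $(a,\ind[a=a^\star])$ with probability $p(x,a)$, and $f(x,a)=p(x,a)u_a$. Here $p(x_0,a)=1$, $p((b,i),a)=u_b^\top u_a$ for $a\ne b$, and $p((b,i),b)=i$.
\item On layer $H-2$, every action at $(b,i)$ leads to the label $a^\star$ with probability $u_b^\top u_{a^\star}$, and $f=u_b$.
\item On layer $H-1$, $f(b,a)=\ind[a=b]\,u_1$.
\end{itemize}
Only layer $H-1$ has losses. The loss there is $0$ for action $b$ at label $b$, and $1$ otherwise. The features do not depend on $a^\star$.

\emph{Realizability.} On layer $H-1$, every policy has $Q=1-f^\top u_1$. For $b\ne a^\star$, we have $Q^{\pi^b}=1$ on all earlier layers. For $\pi^{a^\star}$, backward induction shows that the state $(a,\ind[a=a^\star])$ has value $1-u_a^\top u_{a^\star}$ on each of the layers $1,\dots,H-2$. Hence $Q^{\pi^{a^\star}}=1-f^\top u_{a^\star}$ on layers $h\le H-2$. All parameters have norm at most $2$, and $V^{\pi^{a^\star}}(x_0)=0$.

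\emph{Regret.} Define a reference MDP in which the bit $i$ is always set to $0$ and layer $H-2$ always leads to the dead state. Draw $a^\star$ uniformly. Couple the learner's runs in the reference MDP and in the MDP for $a^\star$, so that they agree until the learner plays $a^\star$ or reaches a live state on layer $H-2$.

The reference run is independent of $a^\star$, so it plays $a^\star$ with probability at most $TH/n$. It reaches a live state on layer $H-2$ with probability at most $T(3/4)^{H-3}$. For a small enough $c$, both probabilities are at most $1/4$. With probability at least $1/2$, every episode therefore has loss $1$. The expected regret against $\pi^{a^\star}$, averaged over $a^\star$, is at least $T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We may take $c$ to be a positive integer. Consider a 3-CNF formula on $n$ variables, with $n$ large, that is not satisfied by the all-zero assignment. Set
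\[
r=7c^2+1,\qquad F=2n^{r+1},\qquad\kappa=\frac{2}{F+n},\qquad H=r(2F+1)+1.
\]
View each conjunction $\chi$ of at most $r$ literals as a $\{0,1\}$-valued function of an assignment. For a formal linear combination $f$ of such conjunctions, write $f(s)$ for its value at the assignment $s$.

\emph{Transitions.} A state records its layer, a conjunction $\chi$, an assignment $\alpha\in\{0,1\}^n$, a formal combination $f$, and a status: active, frozen or dead. Frozen and dead states keep their data until the last layer under every action, and dead states have $f=0$. An episode has $r$ phases. Each phase starts with $\alpha=0$ and $f=\chi$, and in the first phase $\chi$ is the empty conjunction.

A phase consists of $F$ moves and one splitting step. Each move takes two layers. The first is a \emph{pause}, at which nothing changes. The second is a \emph{decision}. Let $l_1,l_2,l_3$ be the literals of the first clause that $\alpha$ violates. Action $a$ flips the variable of $l_a$ in $\alpha$ and replaces $f$ by $f-\kappa\,(\chi\wedge\neg l_a)$. If the new assignment satisfies the formula, the state becomes frozen.

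At the splitting step, the action has no effect, and an active state dies with probability $1-n\kappa$. Otherwise an index $i\in[n]$ is drawn uniformly and a literal of variable $i$ is appended to $\chi$. The literal is positive if $\alpha_i=1$, and has a uniformly random sign if $\alpha_i=0$. Then $f$ is reset to the new $\chi$, and $\alpha$ is reset to $0$.

Two successive flips of the same variable lower $f(s)$ by exactly $\kappa\chi(s)$ in total. So after $j$ moves of a phase, with $k=\sum_i\alpha_i$, every assignment $s$ satisfies
\[
f(s)=\chi(s)\Big(1-\kappa\,\frac{j+k}{2}+\kappa\sum_{i:\alpha_i=1}s_i\Big).
\]
This lies in $[0,1]$, because $k\le j$ and $j+k\le F+n$. For $j=F$ it equals $\kappa\chi(s)\big(\frac{n-k}{2}+\sum_{i:\alpha_i=1}s_i\big)$, which is the expected value of $f(s)$ after the splitting step.

\emph{Losses and optimal values.} Suppose the formula has a satisfying assignment, and fix one, $s$. The state space consists of the reachable states. The loss is $1-f(s)$ on layer $H-1$ and zero elsewhere. Pauses and splitting steps preserve $f(s)$ in expectation. A decision never increases $f(s)$, and choosing a literal that $s$ satisfies leaves it unchanged. By backward induction, $V^{\pistar}(x)=1-f(s)$ at every state. In particular $V^{\pistar}(x_0)=0$.

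\emph{Features.} Define the \emph{type} of an active pause or decision state to be the pair of $\chi$ and the first violated clause. The vector $4\phi(x,a)$ has three parts:
\begin{itemize}[leftmargin=1em,itemsep=0pt]
\item the constant $1$;
\item the coefficients of $f-\kappa(\chi\wedge\neg l_a)$ at active decision states, and the coefficients of $f$ elsewhere;
\item the indicator vector of the type at active pause states, and zero elsewhere.
\end{itemize}
The coefficients have $\ell_1$ norm at most $1+\kappa F\le3$, so $\|\phi\|\le1$. The dimension is $d=O(n^{r+3})$. The function $Q^{\pistar}$ is linear, with parameter $4\,(1,(-\chi(s))_\chi,0)$.

Now let $\sigma$ be a greedy rule. Unless $\sigma$ acts on a decision layer, $Q^{\sigma,\pistar}=Q^{\pistar}$. At an active decision state, the differences between the three feature vectors depend only on the type. So the action chosen by $\sigma$, and its excess loss $\kappa(\chi\wedge\neg l_a)(s)$, also depend only on the type. On the preceding pause layer, $Q^{\sigma,\pistar}-Q^{\pistar}$ is therefore a linear function of the type indicator. All parameters have entries in $[-4,4]$, so the hypothesis of Corollary~\ref{cor:fixed} holds with $B=4\sqrt d$.

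\emph{Reduction.} For large $n$ we have $dH\le n^{7r}$. Let $T=(4(dH)^c)^c\le4^cn^{7c^2r}$. The assumed regret bound is then $T/4$.

The transitions and features can be computed from the formula in polynomial time, without knowing $s$. Run the algorithm for $T$ episodes, returning loss $1$ at the end of each dead episode. If a frozen state appears, stop and accept, since a satisfying assignment has been found. If an episode is still active after $r$ phases, or if all $T$ episodes end dead, reject. Also reject if the algorithm exceeds its polynomial time bound. An unsatisfiable formula is always rejected.

If the formula is satisfiable, the simulation is exact until it stops. The expected total loss is at most $T/4$, so by Markov's inequality all episodes end dead with probability at most $1/4$. Some episode is active after $r$ phases with probability at most
\[
T(n\kappa)^r\le Tn^{-r^2}\le4^cn^{-r}\le1/4.
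\]
The formula is therefore accepted with probability at least $1/2$. This places 3-SAT in $\mathrm{RP}$.
\end{proof}

\end{document}
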